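# A Maximum Principle Explains When Trace-Back Search Helps Self-Verifying Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reasoner that checks its own chain of thought (CoT) can resample a rejected step, and it can also return to an earlier state. Yu et al. (NeurIPS 2025) determined exactly when each behavior raises accuracy in a simplified reasoning task. Their proof for trace-back search locates the roots of two polynomial equations, differentiates the roots implicitly, and merges three parameter regimes. In this paper, we prove the whole theorem without these steps. The search is governed by two failure probabilities, and we compare both with a single polynomial. The larger probability shows that the conditions of the theorem are necessary, and the smaller shows that they are sufficient. Each direction takes a few lines, and the only analytic tool is the convergence of bounded monotone sequences.

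## 1 Introduction

Language models often solve a problem through a chain of intermediate steps [11], and recent reasoning models check and retry their steps as they go [5]. These checks are themselves unreliable. A verifier may discard a good step or approve a bad one, so reflection can lower accuracy as well as raise it.

Yu et al. [13] settle this trade-off for a simplified task. Their main theorem answers two questions: 1) when resampling beats reasoning without reflection, and 2) when a depth-first search of bounded width beats resampling. The first answer is a short computation. The second is harder, because the accuracy of the search depends on a coupled nonlinear recursion. Their proof classifies the limits of this recursion and studies how the limits move with the parameters.

We observe that the limits never have to be located. The search gains on resampling at a given scale exactly when its failure probability passes a scalar test, and this test is monotone. We may therefore apply it to a more convenient number. There are two failure probabilities, one for states that can still be solved and one for states that cannot. We show that 1) their *maximum* fails the test when a condition of the theorem is violated, and 2) their *minimum* passes it in the limit when both conditions hold.

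The theorem is due to Yu et al., and our contribution is this shorter proof. It starts from the definition of the reasoning process and assumes none of their results.

## 2 Related works

**Self-verifying reflection.** The closest work is [13], which contains the only earlier proof of the theorem that we know of. We keep its accuracy formulas, its observation that the failure probabilities increase to limits, and its idea of comparing the methods one scale at a time. Our comparison of resampling with non-reflective reasoning is also essentially the one given there. In this paper, we rederive those ingredients and replace the main argument, namely Lemmas 1–3 and the case analysis in Appendix C.3.2 of [13].

**Backtracking with verifiers.** Botta et al. [4] study the query complexity of verifier-assisted generation. Rohatgi et al. [9] show that stochastic backtracking limits the amplification of verifier errors. Phua et al. [8] analyze how wrongly pruned branches harm a search, and Wolf et al. [12] give conditions under which reflection reduces the number of attempts exponentially. These works use different models. In this paper, we consider only the model of [13].

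**Branching processes.** The failure probabilities below are extinction probabilities of a two-type Galton–Watson process. Iterating a generating function $F$ from $0$ and examining the chord slope $(1-F(x))/(1-x)$ are classical techniques [2, 7]. Comparing generating functions to bound extinction probabilities is also well established [1, 3]. Testing the largest and smallest coordinates of a vector is the familiar device behind discrete maximum principles (see, e.g., [6]). In this paper, we borrow these ideas but need no theorem about branching processes.

## 3 Reflective reasoning

This section recalls the three reasoning procedures compared in [13]. Appendix A lists the notation.

### 3.1 Reasoning formulation

A *Markov thought process* (MTP) [10, 13] starts with the query as its state. A policy proposes a step from the current state, and the step determines the next state. Without reflection, every proposal is carried out until an answer is reached.

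### 3.2 Two forms of self-verifying reflection

With reflection, each proposal is accepted or rejected by a verifier. We call a proposal together with its verdict an *attempt*.

**Reflective MTP (RMTP).** The reasoner repeats attempts at the current state until one is accepted. It then moves to the next state and never returns.

**Reflective trace-back search (RTBS).** Fix an integer width $m\ge1$. A search started at an answer returns that answer. A search started at any other state makes up to $m$ attempts in turn, and each accepted attempt starts a search at the next state. An attempt *fails* if it is rejected or if the search it starts fails. The first attempt that does not fail supplies the returned answer, which may be wrong. If all $m$ attempts fail, the search fails. As in the theoretical analysis of [13], the limit $m$ also applies at the query.

## 4 Theoretical results

The simplified task of [13] has the following structure.

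- Every state has a *scale* $n\ge0$, and carrying out a step lowers the scale by one. The states of scale $0$ are the answers.
- Every state is *positive* or *negative*. The query is positive, the positive answers are the correct ones, and a negative state leads only to negative states.
- At a positive state, a proposal leads to a positive state with probability $\mu$. Given that it does, it is rejected with probability $e_-$. Given that it does not, it is accepted with probability $e_+$.
- At a negative state, a proposal is rejected with probability $f$.

These probabilities do not depend on earlier attempts. We take $e_-$ and $e_+$ to be conditional error rates. The displayed definitions in [13] are written as joint probabilities, but the theorem and its proof there use the conditional rates.

At a positive state, an attempt is rejected, accepted into a positive state, or accepted into a negative state with the respective probabilities

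$$
\alpha:=\mu e_-+(1-\mu)(1-e_+),\qquad \beta:=\mu(1-e_-),\qquad \gamma:=(1-\mu)e_+ .
$$

Thus $\alpha+\beta+\gamma=1$. For a query of scale $n$, let $\rho(n)$, $\tilde\rho(n)$ and $\tilde\rho_m(n)$ be the probabilities of returning a correct answer without reflection, with RMTP, and with RTBS. The total number of steps is unlimited. Without reflection all $n$ steps must be right, so $\rho(n)=\mu^n$.

**Theorem 1** (Yu et al. [13]). *Let $\mu,e_-,e_+\in(0,1)$, let $f\in[0,1]$, and let $m\ge1$ be an integer.*

1. *For every $n\ge1$, we have $\tilde\rho(n)\ge\rho(n)$ exactly when $e_-+e_+\le1$, with equality exactly when $e_-+e_+=1$. Moreover, $\tilde\rho(n)$ is strictly decreasing in each of $e_-$ and $e_+$.*

2. *We have $\tilde\rho_m(n)>\tilde\rho(n)$ for all sufficiently large $n$ exactly when*
$$
f>\alpha\qquad\text{and}\qquad m>\frac1{1-\alpha}.
$$
*If either condition fails, then $\tilde\rho_m(n)\le\tilde\rho(n)$ for every $n$. Moreover, the gap $\tilde\rho_m(n)-\tilde\rho(n)$ is strictly increasing in $f$ whenever $m,n\ge2$, which includes every case where the gap is positive.*

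**Why is a weak verifier enough for RMTP?** Acceptance multiplies the odds that a step is right by $(1-e_-)/e_+$. This factor exceeds $1$ exactly when $e_-+e_+<1$.

**Where do the two conditions for RTBS come from?** At each scale, RTBS changes the accuracy of RMTP by the factor $(1-\alpha)(1+x+\dots+x^{m-1})$, where $x$ is the probability that an attempt at a positive state fails. The width condition says that this factor exceeds $1$ at $x=1$. The condition $f>\alpha$ supplies the extra failures that push $x$ into the range where the factor exceeds $1$.

The complete proof is in Appendix B.

## 5 Conclusion and Discussion

We have proved the main theorem of [13] by applying one scalar test to the maximum and the minimum of two failure probabilities. The argument needs no derivatives, no convexity, and no description of the fixed points. The boundary cases $f=\alpha$ and $m(1-\alpha)=1$ require no separate treatment.

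**Limitations and future work.** Like the theorem itself, the proof concerns independent attempts, constant error rates, and an unlimited budget. It gives no explicit scale at which RTBS overtakes RMTP. A natural next question is how the comparison changes when both methods have the same finite budget.

## Appendix A: Notations

| Symbol | Meaning |
|---|---|
| $\alpha,\ f$ | Rejection probability at a positive state, and at a negative state |
| $\beta,\ \gamma$ | Probability that an attempt at a positive state is accepted into a positive state, and into a negative state |
| $m$ | Number of attempts that RTBS allows per state |
| $\delta_t,\ \epsilon_t$ | Probability that an RTBS attempt fails at a positive state, and at a negative state, of scale $t$ |
| $\rho,\ \tilde\rho,\ \tilde\rho_m$ | Accuracy without reflection, with RMTP, and with RTBS |

## Appendix B: Theory

We assume the hypotheses of Theorem 1 throughout, so $\alpha,\beta,\gamma>0$.

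### B.1 Accuracy formulas

The following formulas appear in [13, Proposition 2]. We prove them to keep the paper self-contained.

**Proposition 1.** *Set $\delta_0=\epsilon_0=0$. For $t\ge1$, let $\delta_t$ and $\epsilon_t$ be the probabilities that an RTBS attempt fails at a positive and at a negative state of scale $t$. Then, for $t\ge0$,*

$$
\delta_{t+1}=\alpha+\beta\delta_t^m+\gamma\epsilon_t^m,\qquad
\epsilon_{t+1}=f+(1-f)\epsilon_t^m. \tag{1}
$$

*With $r(x):=(1-\alpha)(1+x+\dots+x^{m-1})$, the accuracies satisfy*

$$
\tilde\rho(n)=\Big(\frac{\beta}{1-\alpha}\Big)^n,\qquad
\tilde\rho_m(n)=\tilde\rho(n)\prod_{t=1}^n r(\delta_t). \tag{2}
$$

*Proof.* A search at scale $t$ fails with probability $\delta_t^m$ from a positive state and $\epsilon_t^m$ from a negative state. This also holds for $t=0$, where a search never fails. Conditioning on the outcome of one attempt gives (1).

From a positive state of scale $t\ge1$, a correct answer is returned exactly when some number $i$ of attempts are discarded, the next attempt is accepted into a positive state, and that state yields a correct answer. RMTP discards an attempt with probability $\alpha$ and allows any $i$. RTBS discards an attempt with probability $\delta_t$ and requires $i<m$. Hence

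$$
\tilde\rho(t)=\sum_{i\ge0}\alpha^i\,\beta\,\tilde\rho(t-1),\qquad
\tilde\rho_m(t)=\sum_{i=0}^{m-1}\delta_t^i\,\beta\,\tilde\rho_m(t-1).
$$

Since $\tilde\rho(0)=\tilde\rho_m(0)=1$, this gives (2). ∎

### B.2 Derivation of Theorem 1

#### B.2.1 Proof of part 1

By (2), $\tilde\rho(n)=p^n$ with $p=\beta/(\beta+\gamma)$, and

$$
\frac{p}{1-p}=\frac{\beta}{\gamma}=\frac{\mu}{1-\mu}\cdot\frac{1-e_-}{e_+}.
$$

The left side is strictly increasing in $p$. Therefore $p$ is strictly decreasing in each of $e_-$ and $e_+$, and $p-\mu$ has the sign of $1-e_--e_+$. Taking $n$-th powers proves part 1. ∎

#### B.2.2 Proof of part 2

On $[0,1]^3$, both right-hand sides in (1) are nondecreasing in each of $\delta_t$, $\epsilon_t$ and $f$. By induction from $\delta_0=\epsilon_0=0$, both $\delta_t$ and $\epsilon_t$ are nondecreasing in $t$ and in $f$.

The function $r$ is positive and nondecreasing on $[0,1]$, and $r(1)=m(1-\alpha)$. Put $F(x):=\alpha+(1-\alpha)x^m$. The identity $(1-x)\,r(x)=1-F(x)$ gives the test

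$$
r(x)>1\iff x>F(x)\qquad(0\le x<1). \tag{3}
$$

**Necessity: take the maximum.** If $m(1-\alpha)\le1$, then $r(\delta_t)\le r(1)\le1$. If $f\le\alpha$, let $x_t:=\max\{\delta_t,\epsilon_t\}$. Monotonicity and (1) give

$$
x_t\le x_{t+1}\le F(x_t).
$$

Since $x_0=0$ and $F$ maps $[0,1)$ into itself, every $x_t$ is less than $1$. So (3) gives $r(\delta_t)\le r(x_t)\le1$. In both cases, (2) yields $\tilde\rho_m(n)\le\tilde\rho(n)$ for every $n$.

**Sufficiency: take the minimum.** Suppose that $f>\alpha$ and $m(1-\alpha)>1$. The bounded monotone sequences $\delta_t$ and $\epsilon_t$ have limits $\delta$ and $\epsilon$. Let $x:=\min\{\delta,\epsilon\}$. If $x=1$, then $r(x)=m(1-\alpha)>1$. If $x<1$, then passing to the limit in (1) gives

$$
\begin{aligned}
x&=f+(1-f)x^m>F(x) &&\text{when } x=\epsilon, \text{ because } f>\alpha,\\
x&=\alpha+\beta x^m+\gamma\epsilon^m>F(x) &&\text{when } x=\delta<\epsilon, \text{ because } \gamma>0,
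\end{aligned}
$$

so again $r(x)>1$, now by (3). Thus $r(\delta_t)\to r(\delta)\ge r(x)>1$. The product in (2) therefore tends to infinity, and $\tilde\rho_m(n)>\tilde\rho(n)$ for all sufficiently large $n$.

**Dependence on $f$.** In (2), $\tilde\rho(n)$ is positive and independent of $f$, and each factor $r(\delta_t)$ is positive and nondecreasing in $f$. For $m\ge2$, the factor

$$
r(\delta_2)=r(\alpha+\beta\alpha^m+\gamma f^m)
$$

is strictly increasing in $f$. Hence the gap is strictly increasing in $f$ for $m,n\ge2$. Finally, a positive gap requires $m\ge2$ by necessity, and it requires $n\ge2$ because $r(\delta_1)=1-\alpha^m<1$. ∎
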